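\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times, microtype}
\usepackage{mathtools, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\configs}{\mathcal{C}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{Dispersion from Running Time:\\ Tuning Every Efficient Bounded-Degree Algorithm on Smoothed Inputs}
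\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven algorithm design tunes the parameters of an algorithm on instances from an application. The general guarantees for this task count the places where the behavior of the algorithm could change with its parameters. For algorithms such as Ward's method, local search, and branch and bound, this count is exponential. So are the resulting bounds on tuning time and on the number of semi-bandit rounds, even when the inputs are randomly perturbed.

We show that the count can be replaced by the running time of the algorithm. Consider any polynomial-time algorithm with a fixed number of parameters that branches on the signs of bounded-degree polynomials with polynomially bounded integer coefficients. Assuming that Ring-LWE is subexponentially hard, we prove that on $n$ smoothed inputs its whole execution depends, with high probability, on only $\polylog(n)$ bits of information about the parameters. One portfolio of quasi-polynomially many parameter values is therefore nearly optimal for all such algorithms and all bounded losses. This gives quasi-polynomial tuning with one run per instance, polylogarithmic sample complexity, and semi-bandit regret bounds that need no problem-specific dispersion analysis.

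We also prove unconditionally that $n^{\Omega(\log n)}$ rounds can be necessary. Some hardness assumption is unavoidable: if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then an algorithm in the class needs $2^{\Omega(n)}$ rounds, even for a computationally unbounded learner.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Overview.}
In data-driven algorithm design, a learner picks an algorithm from a parameterized family using instances from an application domain~\cite{GR17}. On each instance, the loss is a discontinuous function of the parameters. Online learning is nevertheless possible if the discontinuities are \emph{dispersed}, so that few instances have one in any small region~\cite{BDV18}. Balcan, Dick, and Pegden~\cite{BDP20} showed that a single run can reveal a whole piece of the loss function. They used this semi-bandit feedback to obtain regret $\tilde O(\sqrt{TM})$ over $T$ rounds for dispersed losses with $M$ pieces. They also gave a recipe for proving dispersion on smoothed inputs: list the polynomials whose signs the algorithm might test, show that each is unlikely to have a root in a short interval, and sum over the list.

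The recipe gives polynomial bounds when the list is short, as it is when each comparison involves a few input numbers. Many algorithms instead compare quantities attached to \emph{sets} that they built in earlier steps, such as cluster means, cut weights, or the values of partial solutions. The list is then exponentially long. This is a real obstacle in the worst case, where tuning one parameter of a linkage algorithm has pseudo-dimension $\Theta(n)$~\cite{BNVW17} and is NP-hard~\cite{Sharma26}. Smoothing is known to help for particular families, through arguments specific to them. We ask whether it helps for all families at once.

Our starting point is the observation behind semi-bandit feedback: a run of the algorithm \emph{finds} the discontinuities next to its parameter. If one of them is extremely close, then the run has written down a polynomial with small coefficients that nearly vanishes at a random point. Such polynomials exist in abundance, but we show that finding one would break lattice-based cryptography. Computational hardness thus yields a positive result for learning.

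\paragraph{Problem Setup.}
An instance consists of a bit string $z$ and a vector $x\in[0,1]^n$. The string holds discrete data, such as a graph, and any coins used by the algorithm. The parameter is $\rho\in\R^d$. For a polynomial $P$, let $\norm{P}_1$ be the sum of the absolute values of its coefficients.

\begin{definition}\label{def:family}
Let $d,k\ge1$ and $S\ge\max(n,2)$ be integers. A \emph{test} is a polynomial $P(\rho,x)$ with integer coefficients, total degree at most $k$, and $\norm{P}_1\le S$. An \emph{algorithm family of size $S$ and degree $k$} is a sequence of at most $S$ Boolean circuits, each of size at most $S$. Each circuit reads $z$ and the answers to the earlier tests, and writes a test $P$. The answer is the sign of $P(\rho,x)$, in $\{-,0,+\}$. The sequence of answers is the \emph{transcript} $\tau(\rho,x,z)$.
\end{definition}

Any polynomial-time program that accesses its real inputs through such tests, with polynomially bounded coefficients, is a family of polynomial size. Its discrete computation is otherwise unrestricted.

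We call $x$ \emph{$\kappa$-smooth} if its coordinates are independent and have densities bounded by $\kappa$. This is the form of smoothed analysis~\cite{ST04} used in~\cite{BDP20}. Before play begins, a \emph{$\kappa$-smooth adversary} fixes for each round $t$ a string $z_t$, a $\kappa$-smooth distribution for $x_t$, and a measurable function $g_t$ with values in $[0,1]$. The $x_t$ are drawn independently, and the loss is
\[
\ell_t(\rho)=g_t\bigl(x_t,\tau(\rho,x_t,z_t)\bigr).
\]
This covers solution quality, distance to a ground truth, and running time. Neither $g_t$ nor the densities need be computable. The learner plays $\rho_t\in\configs$, where $\configs$ is $\R^d$ or $[0,1]^d$, and its regret is $\sum_t\ell_t(\rho_t)-\min_{\rho\in\configs}\sum_t\ell_t(\rho)$. Under \emph{semi-bandit feedback}, each instance comes with a partition of $\configs$ into at most $M$ sets. The learner sees the set containing $\rho_t$ and the loss on that set. Full information is the case $M=1$, and bandit feedback is the partition into single points.

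Our upper bounds use the subexponential hardness of Ring Learning with Errors~\cite{LPR13} against classical circuits.

\begin{assumption}[Ring-LWE]\label{ass:rlwe}
There is a constant $c>1$ such that for every sufficiently large integer $\lambda$ there are a power of two $m\in[\lambda,\lambda^c]$, an integer $q$ with $\lambda\le\log_2q\le\lambda^c$, and a distribution $\chi$ on elements of $R=\Z[X]/(X^m+1)$ with coefficients in $[-\lambda^c,\lambda^c]$, with the following property. Let $a,y$ be uniform in $R/qR$ and let $f,e\sim\chi$, all independent. No circuit of size $2^\lambda$ distinguishes $(a,af+e)$ from $(a,y)$ with advantage more than $2^{-\lambda}$.
\end{assumption}

This is the large-modulus regime used in homomorphic encryption~\cite{BV11,BGV12}. Lattice reduction attacks take time exponential in roughly $m/\log q$, which is consistent with any $c>2$.

\paragraph{Main Results and Techniques.}

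\itparagraph{Efficient Algorithms See Few Bits of Their Parameters.}
Dispersion is usually stated for balls. That is impossible in our generality, because no noise moves the root of a test such as $(2\rho-1)x_1$. We use the following regions instead.

\begin{definition}\label{def:cell}
Two points of $\R^d$ lie in the same \emph{$b$-cell} if every integer polynomial in $d$ variables of degree at most $k$, with coefficients in $[-2^b,2^b]$, has the same sign at both.
\end{definition}

For fixed $d$ and $k$ there are $2^{O(b)}$ cells, so naming the cell of $\rho$ takes $O(b)$ bits.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rlwe} there is a constant $C$ for which the following holds. Let
\[
D=\binom{d+k+3}{k},\qquad b=\Bigl\lceil\bigl(Ck^2D\log_2(DS)\bigr)^{c+1}\Bigr\rceil .
\]
For every algorithm family of size $S$ and degree $k$, every $z$, every $S$-smooth $x$, and every $b$-cell $A$,
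\[
\Pr_x\bigl[\rho\mapsto\tau(\rho,x,z)\text{ is not constant on }A\bigr]\le 1/S .
\]
\end{theorem}

For fixed $k$, the bound $b$ is polynomial in $d$ and $\log S$, although the algorithm makes $S$ adaptive tests.

\itparagraph{Regret Bounds for All Families.}
The cells depend on neither the algorithm nor the loss. Choosing one parameter from each gives a portfolio that works for all of them.

\begin{theorem}\label{thm:regret}
Fix $d$ and $k$, and suppose that Assumption~\ref{ass:rlwe} holds. For all $S$, $\kappa\ge1$, and $\gamma\in(0,1]$, there is a set $\Pi\subset\configs$ of
\[
K\le\exp\bigl(O(\log^{c+1}(S\kappa/\gamma))\bigr)
\]
parameters, computable within a time bound of the same form, with the following property. For every family of size $S$ and degree $k$ and every $\kappa$-smooth adversary, Algorithm~\ref{alg:portfolio} has expected regret at most
\[
\sqrt{2T\min(M,K)\ln K}+2\gamma T+\ln K .
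\]
\end{theorem}

Taking $\gamma=1/T$ gives regret $\sqrt{TM}\cdot\polylog(S\kappa T)$. This is the guarantee of~\cite{BDP20} with no dispersion hypothesis left to verify. More importantly, the average regret is at most $4\gamma$ once $T\ge2K\ln K/\gamma^2$, \emph{however large $M$ is}. Quasi-polynomially many runs thus suffice to tune any polynomial-size family to inverse-polynomial accuracy.

\itparagraph{Lower Bounds.}
The quasi-polynomial bound cannot be made polynomial, and it cannot be proved without proving circuit lower bounds. Neither of the next two theorems uses Assumption~\ref{ass:rlwe}. In both, $d=k=1$, the inputs are uniform on $[0,1]^n$, and a feedback set consists of the parameters with a given transcript. We say that a family \emph{needs $T_0$ rounds} if, for every $T\le T_0$ and every learner, some loss $g_1=\dots=g_T$ forces expected regret at least $0.8T$.

\begin{theorem}\label{thm:lower}
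For all large $n$, some family of size $\poly(n)$ needs $n^{\Omega(\log n)}$ rounds.
\end{theorem}

\begin{theorem}\label{thm:necessary}
If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then some family of size $\poly(n)$ needs $2^{\Omega(n)}$ rounds. Moreover, if the conclusion of Theorem~\ref{thm:main} holds for $d=k=1$ with any $b=\polylog(S)$, then satisfiability on inputs of length $r$ requires circuits of size $2^{r^{\Omega(1)}}$.
\end{theorem}

\itparagraph{Explicit Comparison for Clustering.}
Consider mixing Ward's rule with other linkage rules on $n$ points with perturbed coordinates (Section~\ref{sec:clustering}). Let $\kappa$ and the ambient dimension be $\poly(n)$, and let the target accuracy be constant. There are $2^{\Theta(n)}$ potential tests.
\begin{itemize}[nosep,leftmargin=*]
\item \emph{Samples.} Counting tests gives a pseudo-dimension bound of $O(n)$~\cite{BIW22,BDD21}. We need $\polylog(n)$ instances.
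\item \emph{Rounds.} Counting tests gives $2^{O(n)}$ for both $M$ and the dispersion constant in~\cite{BDP20}, and hence for the number of rounds. We need $2^{\polylog(n)}$ rounds, even with bandit feedback.
\item \emph{Time.} Output-sensitive methods~\cite{BSS22} enumerate the pieces of the loss, for which the same count gives only $2^{O(n)}$. We need time $2^{\polylog(n)}$.
\end{itemize}

\paragraph{Related Work.}
Gupta and Roughgarden~\cite{GR17} and Cohen-Addad and Kanade~\cite{CK17} studied online tuning on smoothed instances, and Balcan, Dick, and Vitercik~\cite{BDV18} introduced dispersion. The tools for verifying it now cover algebraic boundaries in any dimension~\cite{BS21}, Pfaffian boundaries~\cite{BNS24}, and adaptive adversaries~\cite{HRS21}. The root estimate for a single random polynomial has recently been sharpened~\cite{WMHL26}. These tools sum over the potential boundaries. The general sample complexity bounds~\cite{GJ95,BIW22,BDD21} depend on the logarithm of their number, which can be as large as the running time. Definition~\ref{def:family} resembles the Goldberg--Jerrum model as refined by Bartlett, Indyk, and Wagner~\cite{BIW22}, with a bound on coefficients in place of their bound on the number of predicates.

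Efficient tuning is identified as a major open problem in~\cite{BSS22}. The closest progress is by Sharma~\cite{Sharma26}. He proves worst-case hardness for several families, and smoothed hardness for a cutting-plane family with a growing number of parameters. He also proves unconditional polynomial bounds on the smoothed number of pieces for the Lasso and for power-mean linkage with independent distances. These are stronger than our bounds for the families they treat, but they rely on special structure. For example, the linkage proof uses the fact that a distance stops mattering once its endpoints are merged. Earlier, Beier and V\"ocking~\cite{BV06} showed that logarithmically many bits per smoothed coefficient determine the \emph{optimum} of a binary program. Our theorem concerns every step of an arbitrary heuristic.

Finding a small \emph{linear} combination of random reals is the number partitioning problem. Karmarkar and Karp~\cite{KK82} achieve $n^{-\Omega(\log n)}$, and Vafa and Vaikuntanathan~\cite{VV25} show that $2^{-\log^{3+\varepsilon}n}$ is hard under worst-case lattice assumptions. Their result suggested our approach. We need a version for nonlinear polynomials whose coefficients depend on an arbitrary real parameter, and we prove it by a different reduction. A modular relative of this problem is studied as vanishing SIS~\cite{CLM23,JL25}. Our reduction borrows the switch to an indistinguishable lossy distribution from~\cite{PW08}, and the evaluation of polynomials on Ring-LWE samples from~\cite{BV11}. Using hardness to shrink a search space is familiar from derandomization~\cite{NW94}.

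\section{Online Optimization over a Universal Portfolio}
\label{sec:online}

In this section we derive the learning guarantees from Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:online}.

We use the following result of Basu, Pollack, and Roy~\cite{BPR96}. Given $s$ integer polynomials in $d$ variables, of degree at most $k$ and with $O(b)$-bit coefficients, one can compute an algebraic point realizing each realizable sign pattern in time $s^{d+1}(k+1)^{O(d)}\poly(b)$. Definition~\ref{def:cell} involves at most $(2^{b+1}+1)^D$ polynomials. So there are $2^{O(dDb)}$ cells, and a point in each can be found in time $2^{O(dDb)}$. Note that $\configs$ is a union of cells.

Given $S$, $\kappa$, and $\gamma$, let $b$ be the value in Theorem~\ref{thm:main} for size $\lceil\max(S,\kappa,1/\gamma)\rceil$. Let $\Pi$ contain one point from each $b$-cell in $\configs$, and let $K=|\Pi|$. Our learner runs Exp3-SET~\cite{ACG17} on $\Pi$.

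\begin{algorithm}[h]
\noindent\textbf{Parameter:} Step size $\eta=\sqrt{2\ln K/(T\min(M,K))}$.
\begin{enumerate}[nosep,leftmargin=*]
\item Let $p_1$ be the uniform distribution on $\Pi$.
\item For $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Play $\rho_t\sim p_t$ and observe the feedback set $F_t$ containing it.
\item For $\rho\in\Pi$, let $\hat\ell_t(\rho)=\ell_t(\rho)/p_t(F_t\cap\Pi)$ if $\rho\in F_t$, and $\hat\ell_t(\rho)=0$ otherwise.
\item Let $p_{t+1}(\rho)$ be proportional to $p_t(\rho)\exp(-\eta\hat\ell_t(\rho))$.
\end{enumerate}
\end{enumerate}
\caption{Exp3-SET on the Universal Portfolio}
\label{alg:portfolio}
\end{algorithm}

The best parameter in hindsight depends on the noise, so we need to control the worst cell. The next lemma is our form of dispersion.

\begin{lemma}\label{lem:dispersion}
In the setting of Theorem~\ref{thm:regret}, let $Z_A$ be the number of rounds $t\le T$ in which $\ell_t$ is not constant on the $b$-cell $A\subseteq\configs$. Then $\E[\max_AZ_A]\le2\gamma T+\ln K$.
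\end{lemma}

Theorem~\ref{thm:regret} follows by adding the regret against $\Pi$. The same portfolio works in the statistical setting.

\begin{corollary}\label{cor:pac}
Suppose that Assumption~\ref{ass:rlwe} holds, and fix $d$, $k$, and a family of size $S$ and degree $k$. Draw each instance independently by choosing $z$, $g$, and a $\kappa$-smooth distribution according to an arbitrary law, and then sampling $x$. Given
\[
O\bigl(\gamma^{-2}(\log^{c+1}(S\kappa/\gamma)+\log(1/\delta))\bigr)
\]
instances, with probability at least $1-\delta$ the empirically best member of $\Pi$ has expected loss within $2\gamma$ of the infimum over $\configs$. Finding it takes $K$ runs per instance.
\end{corollary}

\section{Verifying Dispersion from Running Time}
\label{sec:recipe}

In this section we state the tools behind Theorem~\ref{thm:main}. The full proofs are in Appendix~\ref{app:recipe}. The argument has three steps.
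\begin{enumerate}
\item Replace uniform inputs by indistinguishable ones at which the tests take few distinct values.
\item Apply the recipe of~\cite{BDP20} to these inputs, where a union bound over all roots is affordable. An efficient algorithm must then avoid nearly vanishing tests on uniform inputs as well.
\item Pass from uniform inputs to smooth ones, and from one parameter to its cell.
\end{enumerate}

Fix $d,k,S$. Let $C_0$ be a large constant that depends only on Assumption~\ref{ass:rlwe}. Apply the assumption with
\begin{equation}\label{eq:lambda}
\lambda=\lceil C_0k^2D\log_2(DS)\rceil
\end{equation}
to obtain $m$, $q$, and $\chi$. Set
\[
\beta=\lambda m/4,\qquad \epsilon=2^{-\beta/2},\qquad N=S^5,\qquad B=6m^2\lambda^c,\qquad \G=2^{-\beta}\Z\cap[0,1).
\]
Let $\zeta=\exp(\pi\sqrt{-1}/m)$. Evaluation at $\zeta$ is a ring homomorphism from $\R[X]/(X^m+1)$ to $\mathbb C$.

Step 1 is the only place where the hardness assumption is used.

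\begin{lemma}\label{lem:pseudo}
There is a random pair $(\omega,v)\in\mathbb C\times\G^N$ with the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item For every outcome and every $i$, there are $f_i,f_i'\in R$ with $\norm{f_i}_1,\norm{f_i'}_1\le B$ and
\[
\bigl|v_i-\re\bigl(f_i(\zeta)\,\omega+f_i'(\zeta)\bigr)\bigr|\le2^{1-\beta}.
\]
\item No randomized circuit of size $2^{\lambda-1}$ distinguishes $v$ from a uniform element of $\G^N$ with advantage more than $2N2^{-\lambda}$.
\end{enumerate}
\end{lemma}

At the structured numbers in (a), the value of a test is a low-degree polynomial in $\rho$, $\omega$, and $\bar\omega$ with small coefficients from $R$. For fixed $d$ and $k$, it is described by $O(m\log(S\lambda))$ bits, however many inputs the test involves. This is a small fraction of the $\beta$ bits of precision at which the numbers look random.

For Step 2 we need a scale for a test. Fix $\rho\in\R^d$ and write $P(\rho,x)=\sum_\alpha p_\alpha(\rho)x^\alpha$. Call $P$ \emph{trivial at $\rho$} if every $p_\alpha(\rho)$ is zero. Otherwise let
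\[
\tilde P(x)=P(\rho,x)\big/\max_\alpha|p_\alpha(\rho)| .
\]
We call $P$ a \emph{near tie at $x$} if it is not trivial at $\rho$ and $|\tilde P(x)|\le\epsilon$.

\begin{theorem}\label{thm:anti}
Suppose that Assumption~\ref{ass:rlwe} holds, and fix any $\rho\in\R^d$. Let $F$ be a circuit of size at most $2^{\lambda/2}$ that reads all the bits of $u\in\G^N$ and writes a test with $N$ input variables. If $u$ is uniform, then $F(u)$ is a near tie at $u$ with probability at most $2^{-\lambda/2}$.
\end{theorem}

\begin{proof}[Proof sketch]
Many tests vanish exactly at the structured numbers, so having few values is not enough. We add a hidden shift $\theta\xi$, where $\theta$ is a random scalar and $\xi$ is a small integer vector. The shift preserves the uniform distribution, and some fixed $\xi$ has a fair chance of being a direction in which the chosen test varies. On structured inputs, a near tie that varies along $\xi$ puts $\theta$ next to a root of one of a short list of univariate polynomials. The list does not depend on $\theta$, so this almost never happens.
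\end{proof}

For Step 3, the adversary's densities may be hard to compute, so a reduction cannot sample from them. We combine the rejection-sampling coupling of Haghtalab, Roughgarden, and Shetty~\cite{HRS21} with a greedy rule that never evaluates a density.

\begin{lemma}\label{lem:select}
Let $X_1,\dots,X_n$ be independent random elements of $\G$, with $n\le S$ and $\Pr[X_i=y]\le S2^{-\beta}$ for all $i$ and $y$. Let $\phi:\G^n\to\{0,1\}$ have a circuit of size $s$. There is a circuit of size $\poly(s,S,\beta)$ that, given a uniform $u\in\G^N$, outputs distinct indices $j_1,\dots,j_n$ with
\[
\E[\phi(u_{j_1},\dots,u_{j_n})]\ge\E[\phi(X)]-1/(2S).
\]
\end{lemma}

Together, these results show that a run on smooth inputs passes every nontrivial test with margin $\Omega(\epsilon)$, with high probability. Moving $\rho$ within its cell changes the normalized tests by much less than this, which gives Theorem~\ref{thm:main}.

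\section{Online Data-driven Algorithm Design with Exponentially Many Boundaries}
\label{sec:applications}

To apply our results, it is enough to check the degree and the coefficients of the comparisons that an algorithm makes. We give three examples, each with exponentially many potential tests. Ties are broken by a fixed efficient rule.

\subsection{Linkage Clustering and Lloyd's Method on Perturbed Points}
\label{sec:clustering}

An instance consists of $n$ points in $[0,1]^r$ with $\kappa$-smooth coordinates. The pairwise distances are therefore dependent, unlike in~\cite{BDP20,Sharma26}. Split the coordinates into two groups, writing $v=(v',v'')$, and let $\psi(v)=(1-\rho_5)\norm{v'}_2^2+\rho_5\norm{v''}_2^2$. For clusters $U,V$ with means $\mu_U,\mu_V$, define the merge cost
\[
\rho_1\min_{u,v}\psi(u-v)+\rho_2\max_{u,v}\psi(u-v)+\frac{\rho_3}{|U||V|}\sum_{u,v}\psi(u-v)+\rho_4\frac{|U||V|}{|U|+|V|}\psi(\mu_U-\mu_V),
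\]
where $u\in U$ and $v\in V$. The last term is Ward's rule. The algorithm merges the cheapest pair until a given number of clusters remain. It then runs up to $I$ iterations of Lloyd's method with respect to $\psi$.

Every comparison is the sign of a polynomial of degree at most $4$. Its denominators are cleared by a product of at most six integers, each at most $n$. So $d=5$, $k=4$, and $S=\poly(n,r,I)$.

\subsection{Local Search for Community Detection}

An instance is a graph on $n$ vertices with $\kappa$-smooth edge weights $w$ of total weight $W$. The Louvain method~\cite{BGLL08} moves vertices between communities and periodically contracts the communities. With resolution parameter $\rho$, moving $v$ from $U\cup\{v\}$ to $V$ changes the objective by a positive multiple of
\[
2W\bigl(w(v,V)-w(v,U)\bigr)-\rho\deg(v)\bigl(\operatorname{vol}(V)-\operatorname{vol}(U)\bigr).
\]
The multiple is the same for all moves. Degrees and volumes are sums of edge weights, also after contraction. With a cap of $I$ steps, we have $d=1$, $k=3$, and $S=\poly(n,I)$. Tabu lists, restarts, and random vertex orders change only the discrete computation, so they are covered too.

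\subsection{Branch and Bound for Knapsack}

An instance has $n$ items with $\kappa$-smooth values $v_i$ and sizes $s_i$, and an integer capacity $W\le n$. At each node, the algorithm computes the drops $\Delta_i^-$ and $\Delta_i^+$ in the value of the linear relaxation when item $i$ is excluded or included. An infeasible child is given value $-1$. The algorithm branches on the item that maximizes $(1-\rho)\min(\Delta_i^-,\Delta_i^+)+\rho\max(\Delta_i^-,\Delta_i^+)$, a rule studied in~\cite{BDSV18}. It prunes against the incumbent and stops after at most $I$ nodes. The loss is the number of nodes divided by $I$.

The value of a feasible relaxation is $\sum_{i\in U}v_i$ for some set $U$, possibly plus a term $v_j(W-\sum_{i\in U}s_i)/s_j$. The parent's value cancels when two scores are compared, leaving at most four denominators. So $d=1$, $k=6$, and $S=\poly(n,I)$.

Applying Theorem~\ref{thm:regret} and Corollary~\ref{cor:pac} to these three families gives the following.

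\begin{corollary}
Suppose that Assumption~\ref{ass:rlwe} holds and that $r$, $I$, $\kappa$, and $1/\gamma$ are at most $\poly(n)$. For each family above, Algorithm~\ref{alg:portfolio} with bandit feedback has expected average regret at most $4\gamma$ after $2^{\polylog(n)}$ rounds. In the statistical setting, $\gamma^{-2}\polylog(n)$ instances and $2^{\polylog(n)}$ runs suffice for excess loss $2\gamma$ with probability $1-1/n$.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

In this section we ask how many bits of its parameter an algorithm can extract from noisy inputs. The proofs are in Appendix~\ref{app:lower}. Let $d=1$ and let $x$ be uniform on $[0,1]^n$. A family \emph{reads $h$ bits} if there is a function $\hat\rho$ of the transcript such that, for each $\rho\in[0,1]$, we have $|\hat\rho-\rho|\le2^{-h}$ with probability at least $0.9$.

\begin{lemma}\label{lem:needle}
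A family that reads $h\ge2$ bits needs $2^h/40$ rounds.
\end{lemma}

Each restriction in our model rules out an easy way to read many bits. With exponentially large coefficients, an algorithm could binary search for $\rho$. Without smoothing, it could do the same using inputs $x_i=2^{-i}$. Our first construction builds a shorter sequence of such scales out of noise, using the differencing idea of Karmarkar and Karp~\cite{KK82}. The resulting numbers are random, so the algorithm must also determine their values. It does so by measuring them against one another.

\begin{lemma}\label{lem:ladder}
For $n=2^{8J}$ with $J$ a large integer, some family of degree $1$ and size $\poly(n)$ reads $2J^2$ bits.
\end{lemma}

A satisfiability solver makes it possible to read linearly many bits.

\begin{lemma}\label{lem:sat}
Suppose that satisfiability on inputs of length at most $r$ has circuits of size $s(r)$. For all large $n$, some family of degree $1$ and size $\poly(n)\cdot s(\poly(n))$ reads $\lfloor n/3\rfloor$ bits.
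\end{lemma}

Whatever $s$ is, the family in Lemma~\ref{lem:sat} makes only $\poly(n)$ linear tests, with $\poly(n)$ coefficients. Hence Theorem~\ref{thm:main} is false for decision trees of polynomial depth. No argument based only on the number, degree, and coefficients of the tests can prove it.

\section{Conclusion}

Under Ring-LWE, the number of rounds needed to tune a polynomial-time, bounded-degree algorithm with a fixed number of parameters on smoothed inputs is at most quasi-polynomial, and for some algorithms it is at least quasi-polynomial. For constant accuracy, the logarithm of the worst case lies between $\Omega(\log^2n)$ and $O(\log^{c+1}n)$. With $c$ near $2$, this is the gap that also remains for number partitioning~\cite{VV25}.

The portfolio is far too large to use in practice, and two further limits remain. First, its size is quasi-polynomial in $1/\gamma$. We therefore do not obtain regret $2^{\polylog(n)}\sqrt T$ for all $T$, or a bound on the expected number of pieces. Second, our proof needs tests of low degree, which excludes comparisons between long sums of Euclidean lengths.

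\begin{thebibliography}{99}
\small
\bibitem{ACG17} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM J. Comput.}, 2017.
\bibitem{BDD21} M.-F. Balcan, D.~DeBlasio, T.~Dick, C.~Kingsford, T.~Sandholm, and E.~Vitercik. How much data is sufficient to learn high-performing algorithms? In \emph{STOC}, 2021.
\bibitem{BDP20} M.-F. Balcan, T.~Dick, and W.~Pegden. Semi-bandit optimization in the dispersed setting. In \emph{UAI}, 2020. arXiv:1904.09014.
\bibitem{BDSV18} M.-F. Balcan, T.~Dick, T.~Sandholm, and E.~Vitercik. Learning to branch. In \emph{ICML}, 2018.
\bibitem{BDV18} M.-F. Balcan, T.~Dick, and E.~Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. In \emph{FOCS}, 2018.
\bibitem{BNVW17} M.-F. Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In \emph{COLT}, 2017.
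\bibitem{BNS24} M.-F. Balcan, A.~T. Nguyen, and D.~Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.
\bibitem{BSS22} M.-F. Balcan, C.~Seiler, and D.~Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. arXiv:2204.03569, 2022.
\bibitem{BS21} M.-F. Balcan and D.~Sharma. Data driven semi-supervised learning. In \emph{NeurIPS}, 2021.
\bibitem{BIW22} P.~Bartlett, P.~Indyk, and T.~Wagner. Generalization bounds for data-driven numerical linear algebra. In \emph{COLT}, 2022.
\bibitem{BPR96} S.~Basu, R.~Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM}, 1996.
\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem{BGLL08} V.~Blondel, J.-L. Guillaume, R.~Lambiotte, and E.~Lefebvre. Fast unfolding of communities in large networks. \emph{J. Stat. Mech.}, 2008.
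\bibitem{BGV12} Z.~Brakerski, C.~Gentry, and V.~Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In \emph{ITCS}, 2012.
\bibitem{BV11} Z.~Brakerski and V.~Vaikuntanathan. Fully homomorphic encryption from Ring-LWE and security for key dependent messages. In \emph{CRYPTO}, 2011.
\bibitem{CLM23} V.~Cini, R.~W.~F. Lai, and G.~Malavolta. Lattice-based succinct arguments from vanishing polynomials. In \emph{CRYPTO}, 2023.
\bibitem{CK17} V.~Cohen-Addad and V.~Kanade. Online optimization of smoothed piecewise constant functions. In \emph{AISTATS}, 2017.
\bibitem{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
\bibitem{GR17} R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM J. Comput.}, 2017.
\bibitem{HRS21} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.
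\bibitem{JL25} K.~Jyrkinen and R.~W.~F. Lai. Vanishing short integer solution, revisited. In \emph{PKC}, 2025.
\bibitem{KK82} N.~Karmarkar and R.~M. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.
\bibitem{Lueker98} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{LPR13} V.~Lyubashevsky, C.~Peikert, and O.~Regev. On ideal lattices and learning with errors over rings. \emph{J. ACM}, 2013.
\bibitem{NW94} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{PW08} C.~Peikert and B.~Waters. Lossy trapdoor functions and their applications. In \emph{STOC}, 2008.
\bibitem{Sharma26} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
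\bibitem{ST04} D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{VV25} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
\bibitem{WMHL26} Z.~Wang, Y.~Miao, Y.~Hu, and H.~Liu. Sharp root anti-concentration via projective incidence and ordered root laws. arXiv:2608.01670, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Online Optimization (Section~\ref{sec:online})}
\label{app:online}

\begin{proof}[Proof of Lemma~\ref{lem:dispersion}]
By Theorem~\ref{thm:main}, $Z_A$ is a sum of $T$ independent indicators, each with mean at most $\gamma$. Hence $\E e^{Z_A}\le(1+(e-1)\gamma)^T\le e^{2\gamma T}$. Jensen's inequality gives $\E\max_AZ_A\le\ln\sum_A\E e^{Z_A}\le\ln K+2\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
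The bounds on $K$ and on the time to compute $\Pi$ were given in Section~\ref{sec:online}. Condition on all the instances, which are independent of the learner's coins. The estimates $\hat\ell_t$ are nonnegative, so the exponential weights inequality gives, for each $\rho\in\Pi$,
\[
\sum_t\langle p_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(\rho)\le\frac{\ln K}{\eta}+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle .
\]
Given the past, $\hat\ell_t$ is unbiased. Also $\langle p_t,\hat\ell_t^{\,2}\rangle\le1/p_t(F_t\cap\Pi)$, and the conditional expectation of the right side is the number of feedback sets that meet $\Pi$. That number is at most $\min(M,K)$. So the expected regret against the best member of $\Pi$ is at most $\sqrt{2T\min(M,K)\ln K}$.

The total loss of a parameter in a cell $A$ differs from that of the cell's representative by at most $Z_A$. Lemma~\ref{lem:dispersion} completes the proof.
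\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Apply Theorem~\ref{thm:main} conditionally on $z$, $g$, and the distribution of $x$. The expected losses of a parameter and of its representative then differ by at most $\gamma$. By Hoeffding's inequality, $O(\gamma^{-2}\log(K/\delta))$ instances estimate the expected loss of every member of $\Pi$ to within $\gamma/2$, with probability at least $1-\delta$.
\end{proof}

\section{Proofs for Verifying Dispersion (Section~\ref{sec:recipe})}
\label{app:recipe}

Call a quantity \emph{moderate} if it is at most $(S\lambda)^{C_1kD}$, for a constant $C_1$ that depends only on $c$. Fixed polynomials in $S,N,D,m,\beta,B,\log q$ are moderate, and so are their $kD$-th powers. We use finitely many such bounds, so one $C_1$ serves for all of them. Since $k\le D$, equation~\eqref{eq:lambda} gives $\log_2(S\lambda)\le(\log_2(2C_0)+5)\log_2(DS)$. We choose $C_0$ so large that Assumption~\ref{ass:rlwe} applies, $\lambda\ge64k$, and
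\begin{equation}\label{eq:moderate}
\text{every moderate quantity is at most }2^{\lambda/(32k)} .
\end{equation}
In particular, $m\ge64k$ and $\beta\ge16\lambda$. The numerical inequalities below follow from these facts.

\subsection{Pseudorandom Real Numbers}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
Identify $R_\R=\R[X]/(X^m+1)$ with $\R^m$ through coefficients. The norm $\norm{\cdot}_1$ is submultiplicative on $R_\R$, and $|Y(\zeta)|\le\norm{Y}_1$. Write $\{Y\}$ for the coefficientwise fractional part. Represent elements of $R/qR$ with coefficients in $\{0,\dots,q-1\}$.

\itparagraph{A multiplier that is small at $\zeta$.}
There are more than $q^m$ elements of $R$ with coefficients in $\{0,\dots,q\}$. Their values at $\zeta$ lie in a square of side $2mq$. Cut it into $q^m$ squares of side $2mq^{1-m/2}$. Two values share a square, so there is a nonzero $w\in R$ with
\begin{equation}\label{eq:w}
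\norm{w/q}_1\le m,\qquad |w(\zeta)|/q\le3mq^{-m/2}\le3m2^{-2\beta}.
\end{equation}

\itparagraph{The construction.}
Let $p=\beta+2\lambda$. Define a randomized map $\Phi:R/qR\to\G$ as follows. On input $y$, draw $\nu$ uniformly from $(2^{-p}\Z\cap[0,1))^m$ and compute
\[
Y=\{w(y+\nu)/q\}
\]
exactly. Then compute $\re Y(\zeta)$ to within $2^{-p}$, reduce it modulo $1$, and round down to $\G$. With $w$ and approximations of the numbers $\re\zeta^j$ hardwired, $\Phi$ has a circuit of moderate size.

Draw one uniform $a\in R/qR$ and independent $f_i,e_i\sim\chi$ for $i\le N$. Using independent coins for each application of $\Phi$, let
\[
v_i=\Phi(af_i+e_i),\qquad a'=\{wa/q\},\qquad \omega=a'(\zeta).
\]

\itparagraph{Property (a).}
In the computation of $v_i$ we have $y\equiv af_i+e_i\pmod{qR}$. Therefore
\[
Y=a'f_i+w(e_i+\nu)/q+f''\quad\text{for some }f''\in R .
\]
We have $\norm{Y}_1,\norm{a'}_1\le m$, $\norm{f_i}_1\le m\lambda^c$, and $\norm{e_i+\nu}_1\le2m\lambda^c$. With~\eqref{eq:w}, these give $\norm{f''}_1\le4m^2\lambda^c$. Reduction modulo $1$ subtracts an integer of absolute value at most $m+2$. Subtract the same integer from $f''$ to obtain $f_i'$, so that $\norm{f_i'}_1\le B$.

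By~\eqref{eq:w}, the value of $w(e_i+\nu)/q$ at $\zeta$ has modulus at most $B2^{-2\beta}\le2^{-\beta-1}$. Numerical evaluation adds an error of at most $2^{-p}\le2^{-\beta-1}$, and rounding adds at most $2^{-\beta}$. This proves (a).

\itparagraph{Property (b).}
We first show that for uniform $y$, the law of $\Phi(y)$ is within $2^{-\lambda}$ of uniform in total variation. View $\nu$ as the truncation of a uniform $\nu^*\in[0,1)^m$. Then $(y+\nu^*)/q$ is uniform on the torus $R_\R/R$. Since $X^m+1$ is irreducible and $w\ne0$, multiplication by $w$ is a nonsingular integer matrix, so it preserves the uniform distribution on the torus. Thus $Y^*=\{w(y+\nu^*)/q\}$ is uniform on $[0,1)^m$. Its constant coefficient is uniform and independent of the others, so $\re Y^*(\zeta)$ is uniform modulo $1$.

Replacing $\nu^*$ by $\nu$ moves each coefficient of $w(y+\nu^*)/q$ by at most $m2^{-p}$. With probability at least $1-2m^22^{-p}$, no coefficient crosses an integer. In that case the number computed by $\Phi$ before reduction is within $2m^22^{-p}$ of $\re Y^*(\zeta)$. The probability that $\re Y^*(\zeta)$ is this close to $2^{-\beta}\Z$ is at most $4m^22^{\beta-p}$. So the total variation distance is at most $6m^22^{-2\lambda}\le2^{-\lambda}$.

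Now replace the $N$ elements $af_i+e_i$ by independent uniform elements, one at a time. Suppose that a circuit of size $2^{\lambda-1}$ distinguishes the images under $\Phi$ of two consecutive hybrids with advantage more than $2^{-\lambda}$. By averaging, we can fix all coins, all the other pairs $(f_j,e_j)$, and all the other uniform elements without reducing the advantage. Given a challenge $(a,y)$, the remaining computation of the $N$ coordinates has moderate size. We obtain a circuit of size at most $2^\lambda$ that contradicts Assumption~\ref{ass:rlwe}. Summing over the $N$ hybrids and the $N$ total variation errors proves (b).
\end{proof}

\subsection{Near Ties Are Hard to Find}

We need two elementary facts. The first lets a circuit work with an arbitrary real parameter.

\begin{lemma}\label{lem:table}
For each $\rho\in\R^d$ there is a circuit of moderate size that, given a test $P$ and a point $u\in(2^{-\beta}\Z\cap[0,k+1])^N$, decides whether $P$ is trivial at $\rho$ and otherwise computes $\tilde P(u)$ to within $\epsilon/8$.
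\end{lemma}
\begin{proof}
Each coefficient $p_\alpha$ of a test is one of at most $(2S+1)^D$ polynomials in $\rho$. For each pair $(p,p')$ of these, store whether $p'(\rho)=0$ and whether $|p(\rho)|\le|p'(\rho)|$. When $p(\rho)/p'(\rho)$ is defined and lies in $[-1,1]$, also store it to within $2^{-\beta}$. This table has moderate size. It decides triviality, identifies a largest coefficient, and gives each of the at most $S$ coefficients of $\tilde P$ to within $2^{-\beta}$. The resulting error at $u$ is at most $S(k+1)^k2^{-\beta}\le\epsilon/8$.
\end{proof}

The second fact finds a direction in which a test varies. Let
\[
\Xi=\{\xi\in\Z_{\ge0}^N:\norm{\xi}_1\le k\},\qquad \Delta=(4(N+1))^{-k}.
\]
Then $|\Xi|\le(N+1)^k$, and both $|\Xi|$ and $1/\Delta$ are moderate.

\begin{lemma}\label{lem:direction}
If $P$ is not trivial at $\rho$ and $u\in[0,1]^N$, then $|\tilde P(u+\xi)|\ge\Delta$ for some $\xi\in\Xi$.
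\end{lemma}
\begin{proof}
Let $\mu=\max_{\xi\in\Xi}|\tilde P(u+\xi)|$. Newton's interpolation formula gives
\[
\tilde P(x)=\sum_{\xi\in\Xi}a_\xi\prod_i\binom{x_i-u_i}{\xi_i},
\]
where $a_\xi$ is the forward difference of $\tilde P$ of order $\xi$ at $u$. Thus $|a_\xi|\le2^k\mu$. As a polynomial in $x_i$, the factor $\binom{x_i-u_i}{j}$ has $\ell_1$ norm at most $(j+1)!/j!\le2^j$. Since $\tilde P$ has a coefficient of absolute value $1$, we get $1\le\norm{\tilde P}_1\le|\Xi|4^k\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
For each $\xi\in\Xi$, define a randomized circuit $E_\xi$. On input $v\in\G^N$, it draws a uniform $\theta\in\G$ and computes
\[
u=v+\theta\xi\bmod1,\qquad P=F(u).
\]
It rejects if $P$ is trivial at $\rho$. Otherwise it estimates $|\tilde P(u)|$ and $|\tilde P(u+\xi)|$ using Lemma~\ref{lem:table}. It accepts if the first estimate is at most $2\epsilon$ and the second is at least $\Delta-\epsilon$. The size of $E_\xi$ is at most $2^{\lambda-1}$.

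\itparagraph{Uniform inputs.}
If $v$ is uniform, then so is $u$, for every $\xi$. The circuit accepts whenever $F(u)$ is a near tie at $u$ and $|\tilde P(u+\xi)|\ge\Delta$. By Lemma~\ref{lem:direction},
\begin{equation}\label{eq:uniform}
\Pr[F(u)\text{ is a near tie at }u]\le\sum_{\xi\in\Xi}\Pr[E_\xi\text{ accepts a uniform input}].
\end{equation}

\itparagraph{Structured inputs.}
Fix $\xi$ and let $(\omega,v)$ be as in Lemma~\ref{lem:pseudo}. Write $u_i=v_i+\theta\xi_i-j_i$ with $j_i\in\{0,\dots,k\}$, and let
\[
y_i=\re\bigl(f_i(\zeta)\omega+f_i'(\zeta)\bigr)-j_i,\qquad Q(s)=2^kP(\rho,y+s\xi).
\]
Then $\norm{u-(y+\theta\xi)}_\infty\le2^{1-\beta}$. Suppose that $E_\xi$ accepts. On $[-k-2,k+2]^N$, the polynomial $\tilde P$ is $S(k+2)^k$-Lipschitz for the sup norm, and $S(k+2)^k2^{1-\beta}\le\epsilon$. Hence
\[
|\tilde P(y+\theta\xi)|\le4\epsilon,\qquad |\tilde P(y+(\theta+1)\xi)|\ge\Delta-3\epsilon\ge\Delta/2 .
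\]
It follows that $Q(\theta+1)\ne0$ and $|Q(\theta)/Q(\theta+1)|\le8\epsilon/\Delta\le2^{-\beta/4}$. In particular, $Q$ is not constant. Let $\delta=2^{-\beta/(4k)}=2^{-\lambda m/(16k)}$. Factoring $Q$ into at most $k$ linear factors, we find a complex root $r$ with
\[
|\theta-r|\le\delta|\theta+1-r|\le\delta(1+|\theta-r|).
\]
So acceptance implies that $\theta$ is within $2\delta$ of a root of the nonzero polynomial $Q$.

\itparagraph{Counting the polynomials.}
The polynomial $Q$ depends on $\theta$, but we show that it belongs to a small set that does not. For $f\in R$, let $\bar f(X)=f(X^{-1})\in R$. Then $\norm{\bar f}_1=\norm{f}_1$, and $\bar f(\zeta)$ is the complex conjugate of $f(\zeta)$. We have
\[
2(y_i+s\xi_i)=f_i(\zeta)\,\omega+\bar f_i(\zeta)\,\bar\omega+2\xi_is+(f_i'+\bar f_i'-2j_i)(\zeta).
\]
This is the value of an affine form in $\omega,\bar\omega,s$ with coefficients in $R$ and total $\ell_1$ norm at most $B'=4B+4k$. Substitute these forms into $2^kP$. We see that $Q$ arises from a polynomial in the $d+3$ formal variables $\rho,\omega,\bar\omega,s$, of degree at most $k$, with coefficients in $R$ and total $\ell_1$ norm at most $S(B')^k$. It arises by setting $X=\zeta$ and inserting the values of $\rho$, $\omega$, and $\bar\omega$.

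Let $\mathcal Q_\omega\subset\mathbb C[s]$ be the set of all polynomials that arise in this way. Each formal polynomial is described by $mD$ integers of absolute value at most $S(B')^k$. Since $(3S(B')^k)^D$ is moderate, \eqref{eq:moderate} gives
\[
|\mathcal Q_\omega|\le\bigl(3S(B')^k\bigr)^{mD}\le2^{\lambda m/(32k)} .
\]
The set $\mathcal Q_\omega$ is determined by $\rho$ and $\omega$, and $\theta$ is independent of $\omega$. The probability that $\theta$ is within $2\delta$ of a given complex number is at most $4\delta+2^{-\beta}\le5\delta$. A union bound over the roots of the nonzero members of $\mathcal Q_\omega$ gives
\[
\Pr[E_\xi\text{ accepts }v]\le5k\,2^{\lambda m/(32k)}\,2^{-\lambda m/(16k)}\le5k2^{-2\lambda}\le2^{-\lambda}.
\]

\itparagraph{Combined bound.}
By Lemma~\ref{lem:pseudo}(b), each $E_\xi$ accepts a uniform input with probability at most $(2N+1)2^{-\lambda}$. So the right side of~\eqref{eq:uniform} is at most $(N+1)^k(2N+1)2^{-\lambda}\le2^{-\lambda/2}$.
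\end{proof}

\subsection{Smooth Inputs and Whole Cells}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\delta=1/(8S^2)$. For $0\le i\le n$, define
\[
\phi_i(y_1,\dots,y_i)=\E[\phi(y_1,\dots,y_i,X_{i+1},\dots,X_n)].
\]
There are at most $2^{\beta n+1}$ prefixes $(y_1,\dots,y_i)$ in all. By Hoeffding's inequality and a union bound, there is a list of $O(\beta n/\delta^2)$ samples of $X$ whose empirical averages $\hat\phi_i$ are within $\delta$ of $\phi_i$ on every prefix. Hardwire this list.

Take $n$ disjoint blocks of $J=\lceil S\ln(4S^2)\rceil\le S^4$ coordinates of $u$. For $i=1,\dots,n$, the circuit chooses the index $j_i$ in block $i$ that maximizes $\hat\phi_i(u_{j_1},\dots,u_{j_i})$. Its size is $\poly(s,S,\beta)$.

Condition on the first $i-1$ blocks, and let $y$ be the prefix chosen from them. For the analysis only, mark each index $j$ in block $i$ independently with probability $2^\beta\pi_i(u_j)/S\le1$, where $\pi_i$ is the probability mass function of $X_i$. Each index is marked with overall probability $1/S$. So some index is marked with probability at least $1-e^{-J/S}\ge1-2\delta$. Given this event, the first marked value has the law of $X_i$. Since $\phi_i$ takes values in $[0,1]$,
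\[
\E\max_j\phi_i(y,u_j)\ge(1-2\delta)\E\phi_i(y,X_i)\ge\phi_{i-1}(y)-2\delta ,
\]
where the last step uses the independence of the $X_i$. Maximizing $\hat\phi_i$ in place of $\phi_i$ loses at most another $2\delta$. Over all blocks, the loss is at most $4\delta n\le1/(2S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=2C_0$, so that $b\ge\lambda^{c+1}\ge2\beta$. Fix the family, the string $z$, the cell $A$, and one point $\rho\in A$. All normalizations $\tilde P$ refer to this $\rho$. Let $\hat x\in\G^n$ be $x$ rounded down, which is defined almost surely. For every nontrivial test,
\begin{equation}\label{eq:round}
|\tilde P(x)-\tilde P(\hat x)|\le kS2^{-\beta}\le\epsilon/8 .
\end{equation}

\itparagraph{Every test has a margin.}
Consider the following simulation of the family, which reads only $\hat x$. It answers each trivial test with $0$. For any other test, it estimates $\tilde P(\hat x)$ to within $\epsilon/8$ using Lemma~\ref{lem:table}. If the estimate has absolute value at most $\epsilon/2$, the simulation \emph{aborts} and outputs $P$, which is then a near tie at $\hat x$. Otherwise it answers with the sign of the estimate. Let $\phi(\hat x)$ indicate that the simulation aborts. The simulation has a circuit of moderate size.

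Suppose that $\E\phi(\hat x)>1/S$. Lemma~\ref{lem:select} applies with $X=\hat x$. Given a uniform $u\in\G^N$, select $j_1,\dots,j_n$ as in that lemma and run the simulation on $(u_{j_1},\dots,u_{j_n})$. If it aborts, output its test with each variable $x_i$ renamed $x_{j_i}$. Otherwise output the zero polynomial. The indices are distinct, so renaming does not change the coefficients. This circuit has moderate size and finds a near tie at $u$ with probability more than $1/(2S)>2^{-\lambda/2}$, contradicting Theorem~\ref{thm:anti}.

So with probability at least $1-1/S$, the simulation does not abort. By~\eqref{eq:round}, each estimate is within $\epsilon/4$ of $\tilde P(x)$. By induction over the tests, a simulation that does not abort reproduces the true run at $(\rho,x,z)$, and
\begin{equation}\label{eq:margin}
\text{every test of that run is trivial at $\rho$ or has }|\tilde P(x)|>\epsilon/4 .
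\end{equation}

\itparagraph{The transcript is constant on the cell.}
Suppose that~\eqref{eq:margin} holds. Let $\rho'\in A$, and let $P=\sum_\alpha p_\alpha x^\alpha$ be a test of the run at $\rho$. Each $p_\alpha$ has the same sign at $\rho$ and $\rho'$. So if $P$ is trivial at $\rho$, then $P(\rho',x)=P(\rho,x)=0$.

Otherwise, choose $p_*$ among the polynomials $\pm p_\alpha$ so that $p_*(\rho)=\max_\alpha|p_\alpha(\rho)|>0$. Then $p_*(\rho')>0$ too. For each $\alpha$, choose an integer $j$ with $-2^\beta\le j<2^\beta$ and
\[
j\,p_*(\rho)\le2^\beta p_\alpha(\rho)\le(j+1)\,p_*(\rho).
\]
These are sign conditions on integer polynomials of degree at most $k$ with coefficients of absolute value at most $2^{\beta+1}S\le2^b$. They therefore hold at $\rho'$ as well. Thus the values of $p_\alpha/p_*$ at $\rho$ and $\rho'$ differ by at most $2^{-\beta}$. Summing over the at most $S$ monomials,
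\[
\bigl|P(\rho',x)/p_*(\rho')-\tilde P(x)\bigr|\le S2^{-\beta}\le\epsilon/4 .
\]
By~\eqref{eq:margin}, $P(\rho',x)$ and $P(\rho,x)$ have the same sign. By induction over the tests, $\tau(\rho',x,z)=\tau(\rho,x,z)$ for every $\rho'\in A$.
\end{proof}

\section{Proofs for the Lower Bounds (Section~\ref{sec:lower})}
\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Split $[0,1)$ into $2^{h-2}$ equal half-open intervals and choose one, $I$, uniformly at random. In every round, the loss is $0$ if $\hat\rho\in I$ and $1$ otherwise. The midpoint of $I$ has expected loss at most $0.1$ per round.

The instances and the feedback partitions are independent of $I$, and the loss is constant on each feedback set. Consider the run of the learner in which every observed loss is replaced by $1$. It is independent of $I$, and its $T$ values of $\hat\rho$ meet at most $T$ intervals. If $T\le2^h/40$, they all miss $I$ with probability at least $0.9$. In that case this run is the true run, and its total loss is $T$. The expected regret, averaged over $I$, is therefore at least $0.9T-0.1T$. Some fixed $I$ attains this bound.
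\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $L=2^{2J}$ and $n_j=n/16^j$, so that $n_j\ge16L^2$ for $j<J$. A \emph{form} is an affine function of $x$ with integer coefficients. The algorithm stores forms by their coefficients and learns about their values through tests. We use the same symbol for a form and its value. If the algorithm fails at any step, it outputs $\hat\rho=0$.

\itparagraph{Building the scales.}
We construct forms $u_0=1,u_1,\dots,u_J$ with
\begin{equation}\label{eq:ladder}
u_j/(4L)\le u_{j+1}\le u_j/(2L).
\end{equation}
At level $j$ we hold $u_j$ and $n_j$ further forms $y_i$, all with $\ell_1$ norm at most $2^j$. The invariant is that, given no failure so far, the ratios $y_i/u_j$ are independent and uniform on $[0,1]$. At level $0$ we take $y_i=x_i$.

To advance from level $j$, find each label $\lfloor Ly_i/u_j\rfloor$ by comparing $Ly_i$ with multiples of $u_j$. Given the labels, the fractional parts $\sigma_i$ of $Ly_i/u_j$ are independent and uniform. Pair up indices with equal labels, in index order. This gives at least $(n_j-L)/2\ge3n_j/8$ disjoint pairs. Keep a pair $(i,i')$ if
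\[
\sigma_i<1/2\quad\text{and}\quad0<\sigma_{i'}-\sigma_i<1/2 .
\]
These conditions are linear tests in $y_i,y_{i'},u_j$ with coefficients $O(L)$. Pairs are kept independently with probability $1/4$. Given which pairs are kept, their normalized differences $2L(y_{i'}-y_i)/u_j$ are independent and uniform on $[0,1]$.

Fail if fewer than $n_{j+1}+1$ pairs are kept. The expected number kept is at least $3n_j/32$, so a Chernoff bound shows that this has probability $e^{-\Omega(n_j)}$. Otherwise take the differences $y_{i'}-y_i$ of the first $n_{j+1}+1$ kept pairs. Let $u_{j+1}$ be the largest, and let the others be the new forms $y_i$. Fail if $u_{j+1}<u_j/(4L)$, which has probability $2^{-n_{j+1}-1}$. Given the position and value of the maximum of independent uniform variables, the others are independent and uniform below it. So the invariant is preserved, and~\eqref{eq:ladder} holds. The total failure probability is at most $Je^{-\Omega(\sqrt n)}\le0.1$.

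\itparagraph{Measuring the scales.}
Let $H=8LJ$, and let $Y$ be $\rho$ or one of the forms $Hu_i$. By greedily subtracting multiples of $u_0,\dots,u_J$, the algorithm finds nonnegative integers $a_0\le H$ and $a_1,\dots,a_J\le4L$ with
\[
0\le Y-a_0-\sum_{j=1}^Ja_ju_j<u_J .
\]
The bound on the digits follows from~\eqref{eq:ladder}. This takes $\poly(n)$ linear tests of norm $\poly(n)$.

Apply this to $Hu_1,\dots,Hu_J$. For $u=(u_1,\dots,u_J)$, we obtain $Hu=a+Wu+e$. Here the vector $a$ and the matrix $W$ are known, the entries of $W$ lie in $[0,4L]$, and $\norm{e}_\infty\le u_J$. The row sums of $W$ are at most $H/2$. So $H\,\mathrm{Id}-W$ has an inverse of $\ell_\infty$ operator norm at most $2/H$. The vector $\hat u=(H\,\mathrm{Id}-W)^{-1}a$ thus satisfies $\norm{\hat u-u}_\infty\le u_J/(4LJ)$.

Finally, expand $Y=\rho$ into digits $a_0,\dots,a_J$ and output $\hat\rho=a_0+\sum_ja_j\hat u_j$. Then
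\[
|\hat\rho-\rho|\le2u_J\le2(2L)^{-J}\le2^{-2J^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the first $2^{8J}$ inputs, where $J=\lfloor(\log_2n)/8\rfloor$, and combine Lemmas~\ref{lem:needle} and~\ref{lem:ladder}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Let $h=\lfloor n/3\rfloor$. We use the known fact that random subset sums are exponentially dense~\cite{Lueker98}, in a weak form that has a short proof. Distinct nonzero vectors $a\in\{0,1\}^n$ are pairwise linearly independent. So the sums $\langle a,x\rangle\bmod1$ are uniform and pairwise independent. Split the circle into $2^h$ equal arcs. By Chebyshev's inequality and a union bound, every arc contains such a sum, except with probability at most $2^{2h}/(2^n-1)\le0.1$. Assume that this event holds.

Write $x_0=\rho$ and $H=4(2n+1)$. Inner products below involve only coordinates $1,\dots,n$. The algorithm keeps dyadic estimates $\hat x_0,\dots,\hat x_n$ with errors at most $\delta$. It starts from zero estimates and $\delta=1$. We show how to halve $\delta$ as long as $\delta>2^{-h}$.

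To compare $x_i$ with a dyadic target $\sigma\in[0,1]$, use the satisfiability circuit to find $a\in\{0,1\}^n$ and an integer $a_0$, with $|a_0|\le H+n+1$, such that
\[
|a_0+\langle a,\hat x\rangle-H\sigma|\le(n+1)\delta .
\]
A solution exists, because some $a_0+\langle a,x\rangle$ is within $2^{-h}$ of $H\sigma$. (Outside the good event, the algorithm stops if it finds none.) Every solution satisfies $|a_0+\langle a,x\rangle-H\sigma|\le(2n+1)\delta=H\delta/4$. Now test $Hx_i-a_0-\langle a,x\rangle$. A positive answer implies $x_i\ge\sigma-\delta/4$, and any other answer implies $x_i\le\sigma+\delta/4$.

Binary search on $[0,1]$ with these comparisons finds an interval of length $\delta/2$ whose distance from $x_i$ is at most $\delta/4$. Its midpoint estimates $x_i$ to within $\delta/2$. Do this for each $i=0,\dots,n$. After $h$ such phases, output $\hat x_0$.

The algorithm makes $\poly(n)$ linear tests of norm $O(n)$. Each requires an $\mathsf{NP}$ search on $\poly(n)$ bits, which takes $\poly(n)$ calls to the satisfiability circuit.
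\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
The first claim follows from Lemmas~\ref{lem:needle} and~\ref{lem:sat}. For the second, let $s$ be the optimal circuit size for satisfiability. Take the family of Lemma~\ref{lem:sat}, with size $S\ge10$ and $h=\lfloor n/3\rfloor$. Consider two parameters of $[0,1]$ in the same $b$-cell. With probability at least $0.7$, they have the same transcript and both estimates are accurate. They are therefore at distance at most $2^{1-h}$. Since there are $2^{O(b)}$ cells, we get $h=O(b)=\polylog(S)$. Hence $\poly(n)\cdot s(\poly(n))\ge2^{n^{\Omega(1)}}$ for all large $n$, and so $s(r)\ge2^{r^{\Omega(1)}}$.
\end{proof}

\end{document}
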